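# Stationary Equilibria in Discounted Games: from Fixed-Point Search to Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to learn a stationary $\epsilon$-equilibrium of a discounted general-sum stochastic game. For $S$ states, discount factor $\gamma$, and $m\ge2$ players with $A_1,\dots,A_m$ actions, we prove the lower bound
$$\tilde\Omega\left(\frac{S\prod_iA_i}{\epsilon^2(1-\gamma)^3}\right).$$
It holds for coarse correlated equilibria, even with known rewards, a simulator and unlimited computation. Thus the "curse of multiagents", which can be avoided for non-stationary coarse correlated equilibria, cannot be avoided for stationary ones. For games with sparse transitions, which include our hard instances, we match the bound up to logarithmic factors on a single trajectory, and do so for Nash equilibria. For arbitrary transitions and a simulator, we match its dependence on the numbers of states and actions.

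## 1 Introduction

A reinforcement learning agent that follows one infinite trajectory can be judged by how often its current policy is more than $\epsilon$ from optimal [1]. Zhang, Zhou and Ji [2] use a version of this criterion in which the agent holds a *stationary* policy at every step. For Markov decision processes (MDPs) and small $\epsilon$, their model-free algorithm makes $\tilde O(SA/(\epsilon^2(1-\gamma)^3))$ mistakes, matching the lower bound of [3].

With several agents, the number of joint actions $A=\prod_iA_i$ is exponential in the number of agents. A main success of model-free methods has been to remove this dependence. V-learning and its relatives find coarse correlated equilibria (CCE) with a number of samples polynomial in $\sum_iA_i$ [4, 5, 6], and later methods find Markov CCE [7, 8]. Their policies depend on time or on the history.

For one agent, stationarity is free. This raises the question of whether the stationary guarantee of [2] extends to games with $\sum_iA_i$ in place of $A$.

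Computing a stationary CCE is PPAD-hard [7, 9], but this does not answer the question. Those hard games are turn-based, so their entire model can be learned with polynomially many samples. The only sample lower bounds we know for stationary CCE with known rewards scale with $\max_iA_i$.

### 1.1 Our Results

Write $H=1/(1-\gamma)$ and $\ell=\sum_i\lceil\log_2A_i\rceil\le2\log_2A$. Let $\Gamma\le S$ be the average, over all state and joint-action pairs, of the number of possible next states. The notation $\tilde O,\tilde\Omega$ hides poly-logarithmic factors of $S,A,H,1/\epsilon$ and $1/p$, where $p$ is the failure probability.

**Theorem 1.** *There is a universal constant $c$ with the following property. Let $m\ge2$, $A_i\ge2$, $\gamma\ge1/2$, $S\ge\ell^c$ and $0<\epsilon\le H\ell^{-c}$, and set*
$$n=\left\lfloor\frac{SAH^3}{\epsilon^2\ell^c}\right\rfloor .$$
*There is a family of games with common known rewards, a common initial state $s^\circ$, and $\Gamma\le\ell^c$, such that:*

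*(a) For every algorithm making at most $n$ adaptive simulator calls, there is a member on which it fails, with probability at least $1/3$, to output a stationary $\epsilon$-CCE at $s^\circ$.*

*(b) For every single-trajectory algorithm, there is a member on which its $\epsilon$-sample complexity is at least $n/12$ with probability at least $1/8$.*

For example, with two actions per player and $\gamma=1/2$, games with $\mathrm{poly}(m)$ states require $2^m$ samples at accuracy $1/\mathrm{poly}(m)$. With two players the cost is $A_1A_2$, not $A_1+A_2$. In contrast, truncating the horizon and applying [8] gives a *non-stationary* $\epsilon$-CCE of the same games from $\tilde O(SH^4\sum_iA_i/\epsilon^2)$ simulator calls.

**Theorem 2.** *For every $\epsilon\in(0,H]$, there is a single-trajectory algorithm that uses only product policies and has $\epsilon$-sample complexity $\tilde O(\Gamma SAH^3/\epsilon^2)$ with probability $1-p$. It does not need to know $\Gamma$.*

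Hence, in the range of Theorem 1, the minimax sample complexity over games with $\Gamma\le\ell^c$ is $\tilde\Theta(SAH^3/\epsilon^2)$. This rate is the same for stationary CCE and stationary Nash equilibria.

For dense games, Theorem 2 is quadratic in $S$. With a simulator, that dependence can be removed.

**Theorem 3.** *For every game and every $\epsilon\in(0,H]$, $\tilde O(SAH^6/\epsilon^4)$ simulator calls suffice to find, with probability $1-p$, a stationary policy that is an $\epsilon$-Nash equilibrium at every state.*

Both algorithms solve estimated games exactly, so their guarantees are statistical and not computational. For dense games, we leave open the exact dependence on $H$ and $\epsilon$, and whether linear dependence on $S$ is possible on a single trajectory. Appendix A compares the bounds.

### 1.2 Additional Related Works

Exponential query bounds for Brouwer fixed points are due to Hirsch, Papadimitriou and Vavasis [10]. Babichenko [11] transferred them to *Nash* equilibria of many-player normal-form games, with a joint action serving as the input of the hidden function. Göös and Rubinstein [12] obtained a nearly quadratic bound for two players. Such results have no analogue for normal-form CCE, which no-regret learning finds quickly.

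For zero-sum games, [13] proves a lower bound of order $SA_1A_2H^3/\epsilon^2$ when sampling takes place without knowledge of the rewards. In Theorem 1 the rewards are known from the start. Recent work treats uncoupled learning in discounted games [14] and optimal model-free learning of MDPs with a simulator [15].

## 2 Preliminaries

A game has states $\mathcal S$, joint actions $\mathcal A=\prod_i\mathcal A_i$, known rewards $r_i:\mathcal S\times\mathcal A\to[0,1]$, and unknown transition laws $P_{s,a}$. A stationary policy $\pi$ assigns a distribution on $\mathcal A$ to each state. It is a *product policy* if the players' actions are independent at every state.

Let $V_i^\pi$ be the discounted value of player $i$. Let $V_i^{\dagger,\pi}$ be the optimal value of the MDP that player $i$ faces when the others draw their actions from the marginal $\pi_{-i}(s)$, independently of its own action. Define
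$$\mathrm{gap}(\pi,s)=\max_i\big(V_i^{\dagger,\pi}(s)-V_i^\pi(s)\big).$$

**Definition 1.** A stationary policy $\pi$ is an *$\epsilon$-CCE at $s$* if $\mathrm{gap}(\pi,s)\le\epsilon$. If it is also a product policy, it is an *$\epsilon$-Nash equilibrium at $s$*.

Every finite discounted game has a stationary product policy with zero gap at all states [16].

On a single trajectory, the algorithm chooses a stationary policy $\pi_t$ from the history up to $s_t$, plays $a_t\sim\pi_t(s_t)$, and observes $s_{t+1}$. A *simulator* instead returns a sample of $P_{s,a}$ for any requested pair.

**Definition 2.** The *$\epsilon$-sample complexity* of a single-trajectory algorithm is $\sum_{t\ge1}\mathbb I[\mathrm{gap}(\pi_t,s_t)>\epsilon]$.

For $m=1$ this is the criterion of [2]. Throughout, $\|\cdot\|$ is the maximum norm and $\mathrm{sgn}$ acts coordinatewise, with $\mathrm{sgn}\,0=1$.

## 3 Technical Overview

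**Reducing Permutation Search to Fixed Points.** We hide a permutation of the $A$ joint actions in a vector field of dimension $O(\ell)$. Every approximate rest point of the field reveals one specified preimage under the permutation, and finding that preimage takes $\Omega(A)$ queries. The field is a variant of the tube construction of [10].

**Look-up States.** A stationary policy correlates actions within a state, but not across states. Different states can therefore act as the gates of a circuit, as in [7, 9]. The new component is a state in which all players act. The circuit gives each player a dominant action, and the resulting joint action addresses a table of $A$ unknown entries. A game with $\mathrm{poly}(\ell)$ states can thus consult the whole permutation.

**Controlling the Gains from Correlation.** When an address is ambiguous, following a correlated policy can be better than every deviation. This gain can conceal losses at other states. We use many copies of the circuit on shifted grids, an averaging device from [17, 18]. Only a few copies can profit from correlation, whereas a false rest point forces a much larger total loss.

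**Recovering the Accuracy and Horizon Factors.** Each table bit is shown only through a coin of bias about $\epsilon/H$, tossed once in about $H$ samples. Reading it then costs about $H^3/\epsilon^2$ samples. A waiting state, as in [3], turns the simulator bound into a bound on mistakes.

## 4 The Hard Games

**The hidden permutation.** Encode each action of player $i$ in binary, using $\ell_i=\lceil\log_2A_i\rceil$ signs. This identifies $\mathcal A$ with a subset of $\{\pm1\}^\ell$ in which every position is owned by one player.

Fix $u_0\in\mathcal A$. For a permutation $\sigma$ of $\mathcal A$, the *target* is $v^*=\sigma^{-1}(u_0)$. Let $\sigma^-$ agree with $\sigma^{-1}$, except that $\sigma^-(u_0)=u_0$.

**The vector field.** Let $D=2\ell+3$ and write
$$x=(\omega,y_0,y_1,y_2)\in\mathbb R^2\times\mathbb R\times\mathbb R^\ell\times\mathbb R^\ell .$$
We define a curve made of two kinds of *pieces*.

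An *arc* is a triple $(\mathcal Q,u,v)$, where $\mathcal Q$ is a closed quadrant of the $\omega$-plane without the origin, and $u,v\in\mathcal A$. In the fourth quadrant $\{\omega_1\ge0\ge\omega_2\}$ we require $u=\sigma(v)\ne u_0$. In the other three we require $u=v$. The arc *applies* to $x$ if $\omega\in\mathcal Q$. With $\bar\omega=\omega/\|\omega\|_1$, it defines
$$z(x)=(\bar\omega,\,0,\,|\bar\omega_1|u,\,|\bar\omega_2|v),\qquad \tau(x)=((-\bar\omega_2,\bar\omega_1),0,0,0).$$

The *ray* applies to $x$ if $\omega_2\le0$, and defines
$$z_{\rm ray}(x)=((1,\omega_2),0,u_0,0),\qquad \tau(x)=((0,1),0,0,0).$$

Let $d(x)$ be the minimum of $\|z(x)-x\|$ over the pieces that apply, and take $z(x),\tau(x)$ from a minimizing piece. With $h=1/40$, set
$$F(x)=\begin{cases}
\tau(x)& d<h, &\text{(F1)}\\
z_{\rm ray}(x)-x& d\ge h,\ \omega_2\le-3/2, &\text{(F2)}\\
z(x)-x& h\le d<2h,\ \omega_2>-3/2, &\text{(F3)}\\
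-\tau(x)& 2h\le d<3h,\ \omega_2>-3/2, &\text{(F4)}\\
((0,-1),\,1-y_0,\,0,\,0)& d\ge3h,\ \omega_2>-3/2. &\text{(F5)}
\end{cases}$$
On $[-3,3]^D$ we have $\|F\|\le4$. Call $x$ *terminal* if $\mathrm{sgn}\,y_2=v^*$. The next lemma is proved in Appendix B.

**Lemma 4.** *(i) For rational $x$, the value $F(x)$ is computable in polynomial time from $x$, $\sigma(\mathrm{sgn}\,y_2)$ and $\sigma^-(\mathrm{sgn}\,y_1)$. An address outside $\mathcal A$ may be replaced by $u_0$.*

*(ii) There are universal rational constants $c_0,\rho\in(0,1/10)$ with the following property. Let $x\in[-2,2]^D$ be non-terminal, and let $\bar F$ be a convex combination of values of $F$ at points within distance $\rho$ of $x$. Then some coordinate $j$ has $|\bar F_j|\ge c_0$ and $x_j\,\mathrm{sgn}\,\bar F_j\le1.9$.*

**The stopping game.** We first build an undiscounted game with rewards $\bar r_i$ and a substochastic kernel $\bar P$. Missing probability ends the game. The construction has parameters $\kappa\ll\eta\ll1$ and three kinds of states.

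1. The state $\top$ pays $1$ to every player and ends the game.

2. A *gate* $g$ has a *controller* and a different player as its *beneficiary*. The controller's first action is read as the bit $1$, and its other actions as $0$. Other players' actions have no effect. The beneficiary is paid the bit, and nobody else is paid. Let $\xi_g$ be the probability of bit $1$ under $\pi$, and let $\xi_\top=1$.

   An *ordinary* gate has a linear form $L_g=\sum_{g'}\alpha_{g'}\xi_{g'}$. Here $g'$ ranges over $\top$ and gates whose beneficiary is the controller of $g$. We require $\sum\alpha_{g'}^+\le1$ and $\sum\alpha_{g'}^-\le1$. Bit $1$ leads to $g'$ with probability $\eta\alpha_{g'}^+$, and bit $0$ leads to $g'$ with probability $\eta\alpha_{g'}^-$.

3. A *look-up state* $o$ has a table $T_o:\mathcal A\to\{0,1\}$. For each position $l$ it has two ordinary *address gates* $g(l,\pm1)$, whose beneficiary is the owner of $l$. The joint action $a$ pays $\kappa T_o(a)$ to player 1 only. For each $l$, it leads to $g(l,a[l])$ with probability $\eta/\ell$, where $a[l]$ is the $l$-th sign of $a$.

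Each look-up state $o$ also has a special gate, its *reader*, with controller 1 and beneficiary 2. There, bit $1$ leads to $o$ with probability $1/32$, and bit $0$ leads to $\top$ with probability $(\eta\ell_1/\ell+\kappa/2)/32$.

The forms $(3/2-\xi-\xi')/2$ and $\xi-1/2$ implement NAND and COPY. If their inputs are within $1/8$ of given bits, they have the correct sign and absolute value at least $1/8$. A COPY gate can pass a bit to any other beneficiary. Hence every Boolean circuit can be wired from these gates with polynomial overhead, even when $m=2$.

**Blocks.** A *block* for $\sigma$ consists of a state $\top$, $D$ *coordinate gates*, and $K=C_1\ell D$ *circuits*. The coordinate gates are ordinary gates with controller 1 and beneficiary 2. Their probabilities define a point $x\in[-2,2]^D$ by $x_j=4\xi_j-2$. Circuit $k\in\{1,\dots,K\}$ has four consecutive parts.

- *Comparators.* For each $j$ and each $\theta\in\rho(\mathbb Z+k/K)\cap[-3,3]$, there is an ordinary gate with form $(x_j-\theta)/8$. The signs of these forms determine $x^k$, the rounding down of $x$ to this grid.
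- *Addresses.* NAND and COPY gates compute the two addresses of Lemma 4(i) for $x^k$. The address gate $g(l,\pm1)$ is a COPY gate indicating that position $l$ of the address equals $\pm1$.
- *Look-ups.* There are $2\ell$ look-up states with readers, one for each output bit of $\sigma$ and of $\sigma^-$.
- *Outputs.* NAND and COPY gates compute $F(x^k)$. For each $j$ there is a constant number of output gates, such that $8\cdot(\text{fraction of ones})-4$ is within $c_0/4$ of $F_j(x^k)$.

The form $L_j$ of coordinate gate $j$ is the mean of $\xi_g$ over the output gates for $j$ in all $K$ circuits, minus $1/2$.

A block has $n_0=\mathrm{poly}(\ell)$ states, and only its tables depend on $\sigma$. We set
$$\eta=(C_2n_0^2)^{-2},\qquad \kappa=\eta^{3/2}=\frac{\eta}{C_2n_0^2}.$$
Here $C_1$, and then $C_2$, are sufficiently large universal integers. Note that $\ell D\le K\le n_0$, and that every row of $\bar P$ has mass at most $1/32$.

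The stopping game has state set $\mathcal X$. It consists of $J=\lfloor(S-4)/n_0\rfloor$ disjoint blocks, with independent uniformly random permutations.

**The discounted game.** Add states $s^\circ,\oplus,\ominus,\bot$, and pad to $S$ states with unreachable copies of $\bot$. Let
$$\beta=\frac{32n_0\epsilon}{\kappa H},\qquad\lambda=\frac{1-\gamma}{8\gamma}\le\frac1{4H}.$$
For large enough $c$, the assumptions of Theorem 1 give $\beta\le1/2$.

The rewards are $r_i=1/2+\tilde r_i$. At gates and $\top$ states, $\tilde r_i=\beta\bar r_i$. Also $\tilde r_1(\oplus)=1/2$ and $\tilde r_1(\ominus)=-1/2$. All other values of $\tilde r_i$ are zero.

Define a kernel $\tilde P$ as follows.

- From $s^\circ$ it moves to a uniform state of $\mathcal X$.
- From $\oplus,\ominus,\bot$ it moves to $\bot$.
- From $s\in\mathcal X$ it moves to $s'\in\mathcal X$ with probability $16\bar P(s'|s,a)$, to $\oplus$ and $\ominus$ with probabilities $1/4\pm16\beta\kappa T_s(a)$, and otherwise to $\bot$. Here $T_s=0$ unless $s$ is a look-up state.

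The transition law of the game is
$$P_{s,a}=(1-8\lambda)\,\mathbf 1_s+7\lambda\,\mathbf 1_{s^\circ}+\lambda\tilde P_{s,a}.$$
The rewards do not depend on the permutations. Every state except $s^\circ$ has at most $n_0+5$ successors, so $\Gamma\le n_0+6$.

## 5 Analysis of Sample Complexity

We now prove Theorem 1. Fix a stationary policy $\pi$. In the stopping game, let $\bar V_i^\pi$ be its value for player $i$, and let $U_i$ be that player's best-response value.

### 5.1 Using Local Regrets to Bound the Gap

Define the *local regrets*
$$e_i(s)=U_i(s)-\mathbb E_{a\sim\pi(s)}\big[\bar r_i(s,a)+\bar P_{s,a}U_i\big],\qquad e(s)=\sum_ie_i(s).$$
Let $w$ solve $w(s)=1+\sum_{s'}w(s')\bar P^\pi(s|s')$, so that $w\ge1$.

**Lemma 5.** *We have*
$$\sum_i\big(V_i^{\dagger,\pi}-V_i^\pi\big)(s^\circ)=\frac{15H\beta}{256\,Jn_0}\sum_{s\in\mathcal X}w(s)e(s).$$

*Proof.* Consider any stationary policy and any player. Let $W$ solve $W=\tilde r+\frac1{16}\tilde PW$ under that policy.

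On $\mathcal X$ we have $W=\beta\bar V$, since the moves to $\oplus$ and $\ominus$ contribute exactly $\beta\kappa T_s(a)$ to player 1. Also, $W(s^\circ)$ is $1/16$ of the average of $W$ over $\mathcal X$.

The centered value $V'=V-H/2$ satisfies
$$V'=\tfrac H2\tilde r+\tfrac1{16}\tilde PV'+\tfrac7{16}V'(s^\circ),$$
whose solution is $V'=\frac H2W+\frac{7H}{16}W(s^\circ)$. Thus $V'(s^\circ)$ is $15H\beta/256$ times the average of $\bar V$ over $\mathcal X$.

Best responses can be taken stationary, so the same identity relates $V_i^{\dagger,\pi}(s^\circ)$ to $U_i$. Finally, $U_i-\bar V_i^\pi=(I-\bar P^\pi)^{-1}e_i$, and summing this over $\mathcal X$ gives $\sum_sw(s)e_i(s)$. ∎

We record three facts. First, $0\le U_i\le2$ everywhere, and $U_i\le\kappa+2\eta$ at look-up states. Hence every gate, including a reader, satisfies
$$0\le U_i(g)-\xi_g\,\mathbb I[i\text{ is the beneficiary of }g]\le2\eta. \tag{1}$$

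Second, only the controller's action matters at a gate. So $e(g)\ge0$, and $e(g)$ is the probability of the worse bit times its disadvantage. At an ordinary gate, (1) shows that the advantage of bit $1$ is within $2\eta^2$ of $\eta L_g$. Therefore, if $|L_g|\ge4\eta$,
$$\Pr[\text{the bit at }g\text{ differs from }\mathbb I[L_g>0]]\le\frac{2e(g)}{\eta|L_g|}. \tag{2}$$

Third, at every look-up state,
$$w(o)e(o)\ge-2\kappa. \tag{3}$$
To see this, let a player deviate to an independent draw from its own marginal. The law of the next state does not change. The reward changes by at most $\kappa$, and only for player 1. So $e(o)\ge-\kappa$.

The sum of $w$ over a block is at most $2n_0$. Readers are entered only from ordinary gates, so they have $w\le1+2n_0\eta\le2$. The state $o$ is entered only from its reader, so $w(o)\le2$. This proves (3).

### 5.2 Bounding the Local Regrets

Fix a block with point $x$. Let $E_k$ be the sum of $w(s)e(s)$ over circuit $k$. By (3), $E_k\ge-4\ell\kappa$.

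Call a circuit *clear* if each $x_j$ is at distance at least $\rho/(2K)$ from all of its thresholds. The thresholds of all circuits are distinct multiples of $\rho/K$. Each coordinate therefore spoils at most one circuit, and at most $D$ circuits are not clear.

In a clear circuit, each gate has an *intended bit*, obtained by running the computation exactly on $x^k$. The gate's *error* is the probability that $\pi$ plays the other bit.

**Lemma 6.** *Let $\kappa'=\kappa/1024$. If circuit $k$ is clear and $E_k<\kappa'$, then $E_k\ge0$ and all its output gates have error at most $c_0/32$.*

*Proof.* By (3), every gate of the circuit has $e(g)\le\kappa'+4\ell\kappa\le5\ell\kappa$. Comparators have $|L_g|\ge\mu:=\rho/(16K)$. By (2) and induction along the circuit, the comparators and the gates of the address part have error at most $10\ell\kappa/(\eta\mu)\le1/8$.

Consider a look-up state $o$ with intended address $a^*$. By (1), replacing any $a_i\ne a_i^*$ by $a_i^*$ increases $\bar r_i+\bar PU_i$ by at least
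$$\frac\eta\ell\left(\frac34-2\eta\right)-\kappa\ge\frac\eta{2\ell},$$
whatever the other players do. Hence
$$e(o)\ge\frac{\eta}{2\ell}\Pr_{a\sim\pi(o)}[a\ne a^*]\ge0.$$
All local regrets in the circuit are therefore nonnegative. It follows that $E_k\ge0$ and that each of them is less than $\kappa'$.

Applying (2) again, the address gates have error at most $16\kappa'/\eta$. Also $\Pr[a\ne a^*]\le2\ell\kappa'/\eta$. Player 1's best response at $o$ is $a_1^*$, so (1) gives
$$\left|U_1(o)-\kappa T_o(a^*)-\frac{\eta\ell_1}\ell\right|\le\frac{2\ell\kappa\kappa'}\eta+16\kappa'+2\eta^2\le\frac\kappa4.$$
At the reader, the bit $T_o(a^*)$ thus has advantage at least $\kappa/128$. The reader's error is at most $128\kappa'/\kappa=1/8$.

A final induction using (2) bounds the errors in the output part by $16\kappa'/\eta\le c_0/32$. ∎

**Lemma 7.** *Let $E$ be the sum of $w(s)e(s)$ over a block. Then $E\ge-4\ell\kappa D$. If the block's point $x$ is non-terminal, then $E\ge46\ell\kappa D$.*

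*Proof.* By Lemma 6, negative contributions come only from the at most $D$ circuits that are not clear. This proves the first claim. For the second, it suffices to find contributions totaling $50\ell\kappa D$ from clear circuits or coordinate gates.

We have these if at least $51200\,\ell D$ clear circuits satisfy $E_k\ge\kappa'$. Otherwise, for large $C_1$, Lemma 6 applies to all but a $c_0/32$ fraction of the circuits. With $\bar F=\frac1K\sum_kF(x^k)$, we then have, for every $j$,
$$|8L_j-\bar F_j|\le\frac{c_0}4+8\cdot\frac{c_0}{32}+8\cdot\frac{c_0}{32}=\frac{3c_0}4.$$

Take $j$ from Lemma 4(ii). Then $L_j$ has the sign of $\bar F_j$, and $|L_j|\ge c_0/32$. Since $x_j\,\mathrm{sgn}\,\bar F_j\le1.9$, coordinate gate $j$ plays the worse bit with probability at least $1/40$. By (2), its regret is at least $\eta c_0/2560$, which exceeds $50\ell\kappa D$ for large $C_2$. ∎

**Proposition 8.** *If $\mathrm{gap}(\pi,s^\circ)\le\epsilon$, then in more than $9/10$ of the blocks, the string $\mathrm{sgn}\,y_2$ read from $\pi$ is that block's target.*

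*Proof.* Otherwise, Lemma 7 gives $\sum_sw(s)e(s)\ge J(4.6-3.6)\ell\kappa D\ge J\ell\kappa$. Since $m\le\ell$, Lemma 5 yields
$$\mathrm{gap}(\pi,s^\circ)\ge\frac{15H\beta\kappa}{256\,n_0}=\frac{15}8\epsilon>\epsilon.\qquad∎$$

### 5.3 Putting Everything Together

It remains to show that the targets are expensive to find. Let $n_1=\lfloor1/(\lambda\beta^2)\rfloor$.

**Lemma 9.** *An algorithm making at most $n_1AJ/80$ simulator calls names more than $9/10$ of the targets with probability at most $2/3$.*

*Proof.* We first simulate the algorithm using exact queries to the $2AJ$ entries of the tables $\sigma$ and $\sigma^-$.

Only calls at look-up states depend on the permutations, and each depends on a single table bit $T$. Such a call can be generated from known quantities and one *coin* with law
$$\nu_T=\big(\lambda(1/4+16\beta\kappa T),\ \lambda(1/4-16\beta\kappa T),\ 1-\lambda/2\big)$$
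on the outcomes $\oplus$, $\ominus$ and "neither". We have
$$\mathrm{KL}(\nu_1\|\nu_0)\le\chi^2(\nu_1\|\nu_0)=2048\lambda\beta^2\kappa^2.$$
By Pinsker's inequality, the total variation distance $\delta$ between $\nu_0^{\otimes n_1}$ and $\nu_1^{\otimes n_1}$ is at most $32\kappa$. We may therefore write $\nu_T^{\otimes n_1}=(1-\delta)R+\delta R_T$, where $R$ does not depend on $T$.

For each of the $2\ell AJ$ bits, generate its first $n_1$ coins from this mixture. Query the bit's table entry only if the component $R_T$ is selected, or if the algorithm later needs more than $n_1$ coins for that bit. This simulation is exact. For large $C_2$, its expected number of queries is at most
$$64\kappa\ell AJ+\frac{AJ}{80}\le\frac{AJ}{40}.$$

Now fix a block, and let $q$ be the number of queries to it. Call a query of $\sigma$ at $v^*$ a *hit*. Each query reveals at most one pair $(v,\sigma(v))$. Until a hit occurs, $v^*$ is uniform over the values of $v$ not yet revealed.

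Each of the first $\lfloor A/2\rfloor$ queries therefore produces the first hit with conditional probability at most $2/A$. So a hit occurs among them with probability at most $2\mathbb E q/A$. Also $\Pr[q>A/2]\le2\mathbb Eq/A$. If neither event occurs, the guess is correct with conditional probability at most $2/A\le1/2$.

The expected fraction of correct guesses is thus at most
$$\frac12+\frac4{AJ}\cdot\frac{AJ}{40}=\frac35.$$
Markov's inequality completes the proof. ∎

*Proof of Theorem 1.* We have $n_1\ge2H/\beta^2$ and $J=\Omega(S/n_0)$. Both $n_0$ and $1/\kappa$ are polynomial in $\ell$, and $\ell\ge2$. Hence $n\le n_1AJ/80$ for a large universal $c$.

By Proposition 8 and Lemma 9, an algorithm using $n$ calls outputs an $\epsilon$-CCE at $s^\circ$ with probability at most $2/3$ on the random game. Some member of the family therefore satisfies (a).

For (b), start at $s_1=s^\circ$. The transition law gives
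$$\Pr[s_{t+1}=s^\circ]\ge(1-8\lambda)\Pr[s_t=s^\circ]+7\lambda,$$
so $\Pr[s_t=s^\circ]\ge7/8$ for all $t$.

For $t\le n$, the policy $\pi_t$ can be produced with at most $n$ simulator calls. Step $t$ is therefore a mistake with probability at least $7/8-2/3=5/24$. The number $X\le n$ of mistakes in the first $n$ steps satisfies
$$\Pr[X\ge n/12]\ge\frac5{24}-\frac1{12}=\frac18.$$
Again, some member of the family attains this probability. ∎

# Appendices

## A Comparison with Previous Works

| Target | Access | Result |
|---|---|---|
| Stationary policy in an MDP, small $\epsilon$ [2, 3] | trajectory | $\tilde\Theta(SAH^3/\epsilon^2)$ |
| Non-stationary CCE [8] | simulator | $\tilde O(SH^4\sum_iA_i/\epsilon^2)$ |
| Stationary CCE [7, 9] | known model | PPAD-hard |
| Stationary CCE (Theorem 1) | trajectory or simulator | $\tilde\Omega(SAH^3/\epsilon^2)$ |
| Stationary Nash (Theorem 2) | trajectory | $\tilde O(\Gamma SAH^3/\epsilon^2)$ |
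| Stationary Nash (Theorem 3) | simulator | $\tilde O(SAH^6/\epsilon^4)$ |

## B Missing Proofs in Section 4

Call a piece *close* to $x$ if it applies to $x$ and $\|z(x)-x\|\le5h=1/8$.

### B.1 Proof of Lemma 4(i)

We first show that all close pieces give the same $z(x)$ and $\tau(x)$.

For a close arc, one of $|\bar\omega_1|,|\bar\omega_2|$ is at least $1/2$. Thus $u=\mathrm{sgn}\,y_1$ or $v=\mathrm{sgn}\,y_2$, respectively, and this determines the arc within its quadrant. Two quadrants apply simultaneously only on an axis. There, one of the last two components of $z$ vanishes and the other is determined by the signs, so the two arcs agree.

If both the ray and an arc are close, then $\bar\omega_1\ge3/4$ and $u=\mathrm{sgn}\,y_1=u_0$. The arc must lie in the first quadrant, so $\omega_2=0$. The two formulas again agree.

If no piece is close, then (F2) or (F5) applies. To compute $F$, it is therefore enough to test the ray and the constantly many arcs with $u=\mathrm{sgn}\,y_1$ or $v=\mathrm{sgn}\,y_2$. These arcs are determined by the two stated table entries, and the tests use rational arithmetic. ∎

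### B.2 Proof of Lemma 4(ii)

Let $\mathcal B$ be the ball of radius $\rho$ about the non-terminal point $x$. All implied constants below are universal.

**Claim.** *If $d(x')\le4h$ for some $x'\in\mathcal B$, then $z,\tau,d$ are $O(1)$-Lipschitz on $\mathcal B$.*

Take a minimizing piece at $x'$. Since $\|\omega\|\ge0.4$ there, the ball meets at most one half-axis bounding the domain of this piece. Across that half-axis there is a piece whose formulas agree with it on the half-axis:

- On the positive $\omega_2$-axis and the negative $\omega_1$-axis, match the arcs with the same $u=v$.
- On the positive $\omega_1$-axis, match the first-quadrant arc for $u$ with the fourth-quadrant arc for $u$ if $u\ne u_0$, and with the ray if $u=u_0$.
- On the negative $\omega_2$-axis, match the third- and fourth-quadrant arcs with the same $v$.

The last matching fails only for $v=v^*$. In that case $\|y_2-v^*\|\le4h+O(\rho)<1$ at $x$, so $x$ would be terminal.

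The matched formulas glue to $O(1)$-Lipschitz maps on the convex set $\mathcal B$. Their distance from the identity is at most $4h+O(\rho)\le5h$ in the case of $z$. By B.1, they coincide with $z$ and $\tau$. This proves the claim.

Inspection of (F1)–(F5) shows that $x'_jF_j(x')\le0$ whenever $|x'_j|>3/2$. In particular, in (F1), (F3) and (F4), the only coordinate that can be this large is $\omega_2$ along the ray, and then (F1) applies. It is therefore enough to bound $\|\bar F\|$ below by a positive constant. We distinguish three cases.

*Case 1: $d<2h$ somewhere on $\mathcal B$.* By the claim, (F5) does not occur, and (F1) and (F4) do not both occur. Wherever (F2) occurs, the close piece is the ray. With $\nu=z(x)-x$, we obtain
$$\bar F=\pm\alpha\tau(x)+(1-\alpha)\nu+O(\rho)\qquad\text{for some }\alpha\in[0,1].$$
Here $\|\tau(x)\|\ge1/2$, and $\|\nu\|\ge h/2$ unless $\alpha=1$. The vector $\tau(x)$ lies in the $\omega$-plane and is orthogonal to $\nu$. Apply Pythagoras' theorem to the two $\omega$-coordinates together with a largest coordinate of $\nu$. This gives
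$$\|\bar F\|\ge\sqrt{\big(\alpha^2+(1-\alpha)^2h^2\big)/12}-O(\rho).$$

*Case 2: $d\ge2h$ on $\mathcal B$, and (F2) occurs.* Now $\omega_2\le-5/4$ throughout $\mathcal B$, so no arc is close. The values in (F4) and (F5) have $\omega_2$-coordinate $-1$. Let $\alpha$ be their total weight. The values in (F2) have $\omega_2$-coordinate $0$, have norm at least $2h$, and differ from each other by $O(\rho)$. Hence
$$\|\bar F\|\ge\max\{\alpha,\ 2h(1-\alpha)-4\alpha\}-O(\rho).$$

*Case 3: only (F4) and (F5) occur.* If only (F5) occurs, then $\|\bar F\|\ge1$. Otherwise the claim applies, and $|y_0|\le1/2$ on $\mathcal B$. Let $\alpha$ be the weight of (F5). The $y_0$-coordinate and the $\omega$-coordinates give
$$\|\bar F\|\ge\max\{\alpha/2,\ (1-\alpha)/2-\alpha\}-O(\rho).$$

In each case, the main term has a positive universal minimum over $\alpha\in[0,1]$. Choosing $\rho$ and $c_0$ small enough completes the proof. ∎

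## C Achieving Near-Optimal Sample Complexity

We prove Theorem 2 by combining the explore-or-exploit scheme of [19] with bonuses of order $1/n$, as in [20].

### C.1 The Algorithm

Set
$$\theta=\frac{\epsilon}{4H},\qquad N_0=\left\lceil C\left(\frac{S^2AH}{\theta^2p}\right)^2\right\rceil,\qquad\iota=\ln\frac{4S^2AN_0^2}p,$$
where $C$ is a large constant.

**The statistics.** Transitions are stored only during exploration phases. A *stage* of $(s,a)$ ends when its number $n$ of stored transitions reaches a power of two. We then set $\hat P_{s,a}$ to their empirical distribution and put
$$b(s,a)=\min\{1,\ 4\iota\,|\mathrm{supp}\,\hat P_{s,a}|/n\}.$$
Initially $b=1$ and $\hat P$ is arbitrary.

**Excursions.** An *excursion* follows a stationary policy under a given kernel. At each pair $(s,a)$, it stops with an *alarm* with probability $b(s,a)$. Failing that, it stops quietly with probability $1-\gamma$.

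Let $R(s)$ be the largest alarm probability from $s$ under $\hat P$. This is the value of an MDP, so a deterministic stationary policy attains it.

**The rule.** Outside an exploration phase, act as follows.

- If $R(s_t)\le\theta^2$, play a stationary Nash equilibrium of the game $\hat P$ for one step.
- Otherwise, begin an exploration phase. Follow the policy attaining $R(s_t)$, tossing the excursion's stopping coins internally. End the phase when the excursion stops or any stage ends.

### C.2 Proof of Theorem 2

An empirical distribution of $n$ samples equals a given distribution $q$ with probability at most $e^{-n\mathrm{KL}(q\|P_{s,a})}$. At most $(Sn)^k$ empirical distributions have support size $k$. A union bound shows that, with probability $1-p/2$, all estimates based on at most $N_0$ samples satisfy
$$\mathrm{KL}(\hat P_{s,a}\|P_{s,a})\le b(s,a)/4\qquad\text{whenever }b(s,a)<1. \tag{4}$$

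Assume (4) for the current estimates. Fix a policy and a starting state $s$, and let $\hat\alpha,\alpha$ be the alarm probabilities under $\hat P,P$.

By the chain rule, the KL divergence between the two excursion laws is at most one quarter of the expected sum of $b$ under $\hat P$. That expected sum equals $\hat\alpha$. KL divergence dominates the squared difference of the square roots of the probabilities of any event. Thus $(\sqrt{\hat\alpha}-\sqrt\alpha)^2\le\hat\alpha/4$, and
$$\hat\alpha/4\le\alpha\le9\hat\alpha/4. \tag{5}$$

A value divided by $H$ is the expected reward at an independent geometric time. It differs from the expected reward collected at a quiet stop by an amount between zero and the alarm probability. If $R(s)\le\theta^2$, Pinsker's inequality and (5) give, for every player and every stationary policy,
$$|V_i^\pi(s)-\hat V_i^\pi(s)|\le H\left(\frac{\theta}{\sqrt8}+\frac{9\theta^2}4\right)\le\frac\epsilon4.$$
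This covers all stationary unilateral deviations. Steps outside exploration phases are therefore not mistakes.

To count exploration steps, we use the standard martingale Chernoff bounds. For adapted $Z_t\in[0,1]$ with conditional means $\mu_t$, each of
$$\sum Z_t\le2\sum\mu_t+\iota,\qquad\sum\mu_t\le2\sum Z_t+2\iota$$
holds simultaneously for all partial sums with probability at least $1-e^{-\iota}\ge1-p/6$. We apply these bounds three times to the first $N_0$ exploration steps.

1. Each pair has $O(\iota)$ stages. Within one stage, the sum of $b$ over its visits is at most $4\iota|\mathrm{supp}\,P_{s,a}|$. Hence the total number of alarms and stage endings is $O(\Gamma SA\iota^2)$.
2. By (5), each phase ends with an alarm or a stage ending with conditional probability at least $\theta^2/4$. Hence there are $O(\Gamma SA\iota^2/\theta^2)$ phases.
3. Each exploration step ends its phase with conditional probability at least $1/H$. Hence there are $O(\Gamma SAH\iota^2/\theta^2)$ steps.

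For large $C$, the last quantity is smaller than $N_0$. It therefore bounds all exploration steps, and (4) covers every estimate ever used. Substituting $\theta=\epsilon/(4H)$ proves the theorem. ∎

## D Achieving Linear Dependence on the Number of States

To prove Theorem 3, we do not solve the empirical game. We correct a hypothesis game only when the data contradict its equilibrium. This adapts the multiplicative updates of [21] and the description-length argument of [22].

### D.1 The Algorithm

Set
$$\theta=\frac\epsilon{12H},\qquad\zeta=\frac{\theta^2}H,\qquad B=\left\lceil\frac{\ln S}\zeta\right\rceil,\qquad T=SAB+1,$$
and let $\iota=(B+1)\ln(2mT+1)+\ln(SA/p)$.

Draw $n=\lceil\iota/\zeta\rceil=\tilde O(H^6/\epsilon^4)$ samples from each pair, with empirical distribution $\hat P_{s,a}$. Initialize every $Q_{s,a}$ to the uniform distribution, and repeat:

1. By a fixed rule, select a stationary Nash equilibrium $\pi$ of the game with kernel $Q$. Let $v_i\in[0,1]^S$ be its values in that game, divided by $H$.
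2. In a fixed order, scan all pairs, players and signs, forming $f=\pm\theta(v_i-Q_{s,a}v_i)$.
3. At the first choice with $\hat P_{s,a}\ln(1+f)\ge\zeta$, multiply $Q_{s,a}$ pointwise by $1+f$ and start a new round. If there is no such choice, output $\pi$.

### D.2 Proof of Theorem 3

**Termination.** Since $Q_{s,a}f=0$, each update produces a probability distribution. The quantity $\hat P_{s,a}\ln Q_{s,a}$ starts at $-\ln S$, never exceeds zero, and increases by at least $\zeta$ at each update of that pair. Each pair is therefore updated at most $B$ times, and there are at most $T$ rounds.

**Generalization.** Fix a pair and condition on the samples of all other pairs. The entire run is determined by the list of rounds, players and signs at which this pair is updated. Indeed, in every other round, the first violated test among the other pairs is used, and the run stops if there is none.

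The final tests at the fixed pair thus belong to a family of at most $(2mT+1)^{B+1}$ functions that is independent of its samples.

Drop the subscripts. For fixed $f$ with $|f|\le1/2$, we have $(1+f)^{-1}\le1-f+2f^2$. Consequently,
$$\mathbb E\exp\big(-n\hat P\ln(1+f)\big)\le\exp\big(n(-Pf+2Pf^2)\big).$$
By Markov's inequality and a union bound, with probability $1-p$, every final test at every pair satisfies
$$Pf-2Pf^2\le\hat P\ln(1+f)+\zeta\le2\zeta.$$
Writing $v=v_i$ and using both signs, we obtain
$$|(P-Q)v|\le2\theta\,P(v-Qv)^2+2\theta/H. \tag{6}$$

**Transfer to the true game.** Let $\phi(x)=x-2\theta x^2$ and $\psi(x)=x+4\theta x^2$. On $[0,1]$, the function $\phi$ is concave with derivative in $[0,1]$, and $\psi$ is convex with derivative in $[1,2]$. Expanding these quadratics about $Qv$ and using (6) gives
$$P\phi(v)\le\phi(Qv)+2\theta/H,\qquad P\psi(v)\ge\psi(Qv)-4\theta/H.$$

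Let $\pi'$ be any stationary unilateral deviation by player $i$. Equilibrium in the game $Q$ gives $v\ge\mathbb E_{\pi'}[(1-\gamma)r_i+\gamma Qv]$. By monotonicity and concavity of $\phi$,
$$\phi(v)\ge\mathbb E_{\pi'}\big[(1-\gamma)(r_i-4\theta)+\gamma P\phi(v)\big].$$
Iterating this inequality yields $V_i^{\pi'}/H\le\phi(v)+4\theta\le v+4\theta$.

For $\pi$ itself, the Bellman relation in the game $Q$ is an equality. Convexity of $\psi$ gives
$$\psi(v)\le\mathbb E_\pi\big[(1-\gamma)(r_i+8\theta)+\gamma P\psi(v)\big].$$
Iterating yields $V_i^\pi/H\ge\psi(v)-8\theta\ge v-8\theta$.

Thus $\mathrm{gap}(\pi,s)\le12\theta H=\epsilon$ at every state. ∎
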